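# SPECTRAL ASYMMETRY AND DENSITY OF STATES AT ZERO ENERGY FOR AN ODD RING OF RANDOM MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract**

A ring of $L$ sites, with neighbours coupled by $N\times N$ complex random matrices, has a spectrum symmetric about zero when $L$ is even. We study the ring with $L$ odd. For independent Gaussian couplings we solve two problems exactly, for all $N$ and all odd $L$. The difference $\eta$ between the numbers of positive and negative eigenvalues has a generating function given by an explicit determinant. The density of states at zero energy, divided by its semi-circle value, is the $L$-th power of the same ratio for the Gaussian unitary ensemble. Both results follow from integrals over the unitary group for the hermitian part of a matrix with prescribed singular values. The variance of $\eta$ is $\frac{2}{\pi^2}\ln(N/L)+O(1)$ for $L\le N$, and when $L$ grows in proportion to $N$ the law of $\eta$ has a limit given by a Fredholm determinant. We prove that this limit is universal among independent, identically distributed, bi-unitarily invariant couplings whose singular values obey a mild condition.

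## 1. Introduction

The energy levels of a particle hopping on a bipartite lattice come in opposite pairs. When the hopping is random this leaves a mark at the center of the band. Brézin, Hikami and Zee [1] studied the effect for a ring of $L$ sites joined by $N\times N$ complex random matrices. For fixed $L$ and large $N$ they found that the density of states vanishes at zero energy, and rises with the Bessel oscillations of the chiral Gaussian ensemble [2]. Their ring has an even number of sites.

Here we ask what happens when the number of sites is odd. Every open segment of such a ring is still bipartite, and the pairing is spoiled only by paths which go all the way around. Two quantities measure how much of it is lost. One is the spectral asymmetry $\eta$, the number of positive eigenvalues minus the number of negative ones. The other is the average density of states $\rho(0)$ at the origin.

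It has been noticed before that periodic boundary conditions can break the sublattice symmetry [3]. Wires which keep the symmetry have been analysed by Fokker–Planck and sigma-model methods, and show a strong dependence on the parity of $N$ [4, 5]. For the two quantities above, however, we know of results only for $L=1$. The ring is then the Gaussian unitary ensemble (GUE), and $\eta$ is equivalent to the much studied index [6, 7].

We calculate both quantities, for Gaussian couplings, for every $N$ and every odd $L$. The results are (4.1) and (5.6). They cover the whole cross-over from short rings to long ones, which takes place at $L\sim N$. A longer ring has more eigenvalues, yet its asymmetry fluctuates less. For $L\gg N$ the numbers of positive and negative eigenvalues are, with probability close to one, as nearly equal as parity allows.

At zero energy the ring reduces to $X+X^\dagger$, where $X$ is a product of $L$ matrices. Spherical functions are the standard tool for the singular values of products [8]. They have also been applied to hermitian matrices of the form $XHX^\dagger$ [9], whose signature is that of $H$. For $X+X^\dagger$ a different integral is needed. We obtain it in section 3 as a Pfaffian, for arbitrary singular values of $X$.

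Since this integral does not rely on the Gaussian measure, we can then prove that the cross-over law of $\eta$ is universal. The proof covers, in particular, all weights $\exp(-N\,{\rm Tr}\,V(C^\dagger C))$ with $V$ a confining polynomial.

## 2. The odd ring

**2.1 Elimination of the sites**

Let $L$ be odd, identify the site $L+1$ with the site $1$, and let

$$M=\sum_{k=1}^L\Big(|k+1\rangle\langle k|\otimes C_k+|k\rangle\langle k+1|\otimes C_k^\dagger\Big).\tag{2.1}$$

Throughout, the $N\times N$ matrices $C_k$ are independent, identically distributed and almost surely invertible. They are also bi-invariant: $UCV$ has the law of $C$ for all unitary $U,V$. Brackets denote the average over them. The Gaussian case is

$$P(C)\propto\exp(-N\,{\rm Tr}\,C^\dagger C).\tag{2.2}$$

The block of $M$ on the sites 2 and 3 is invertible and has $N$ eigenvalues of each sign. Taking its Schur complement therefore does not change $\eta$. It leaves a ring of $L-2$ sites, in which $-C_3(C_2^\dagger)^{-1}C_1$ couples the site 1 to the site 4. Repeating this until only the site 1 remains, we find

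$$\eta(M)=\eta(X+X^\dagger),\qquad X=\pm\,C_L(C_{L-1}^\dagger)^{-1}C_{L-2}\cdots(C_2^\dagger)^{-1}C_1 .\tag{2.3}$$

The matrix $X$ is again bi-invariant.

**2.2 Spherical functions**

We write $N=2n+\nu$ with $\nu=0$ or $1$, and $\Delta(a)=\prod_{j<k}(a_k-a_j)$. We also set

$$c=\frac{N+1}2,\qquad r_k=c-k,\qquad w(s)=\Gamma(c+s)\,\Gamma(c-s).$$

The vector $\mathbf r=(r_1,\dots,r_N)$ has $n$ positive entries, which form a set $\mathcal R$. They are $\frac12,\frac32,\dots$ for $N$ even and $1,2,\dots$ for $N$ odd.

Let $X$ have singular values $\sigma_j$, and put $x_j=\sigma_j^2=e^{y_j}$. Let $\ell_k(X)$ be the distance from the $k$-th column of $X$ to the span of the preceding ones. For $\mathbf s\in\mathbb C^N$ the spherical function is

$$\varphi_{\mathbf s}(X)=\int dU\prod_{k=1}^N\ell_k(XU)^{2(s_k-r_k)}=\frac{\Delta(\mathbf r)}{\Delta(\mathbf s)}\,\frac{\det(e^{s_ky_j})}{\det(e^{r_ky_j})},\tag{2.4}$$

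where $dU$ is the normalized Haar measure. The second equality is the formula of Gelfand and Naimark. This function is symmetric in $\mathbf s$ and satisfies [8, 10]

$$\int dU\,\varphi_{\mathbf s}(XUX')=\varphi_{\mathbf s}(X)\varphi_{\mathbf s}(X'),\qquad\varphi_{\mathbf s}\big((X^\dagger)^{-1}\big)=\varphi_{-\mathbf s}(X).\tag{2.5}$$

The integral in (2.4) shows that $\varphi_{\mathbf r}=1$, that $|\varphi_{\mathbf s}|\le\varphi_{{\rm Re}\,\mathbf s}$, and that $\varphi_{\mathbf s}$ is convex for real $\mathbf s$. Hence it cannot increase when a real $\mathbf s$ is replaced by an average of its permutations.

For the measure (2.2) the $N\ell_k^2$ are independent Gamma variables of parameters $c+r_k$, so that

$$\langle\varphi_{\mathbf s}(C)\rangle=\prod_{k=1}^N N^{\,r_k-s_k}\,\frac{\Gamma(c+s_k)}{\Gamma(c+r_k)},\qquad{\rm Re}\,s_k>-c.\tag{2.6}$$

## 3. An integral over the unitary group

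In this section $X$ is a fixed invertible matrix, and we calculate

$$F(\theta,X)=\int dU\,dV\,e^{i\theta\eta(Y)},\qquad Y=UXV+(UXV)^\dagger.\tag{3.1}$$

The function $\det Y$ is real analytic in $U,V$, and it is nonzero when $UXV$ is positive. Thus $Y$ is almost surely invertible and $F$ is continuous in $X$. We first take distinct $\sigma_j$. We also take $N\ge2$, since $F=\cos\theta$ for $N=1$. The sign $\propto$ hides only nonzero factors depending on $N$ alone, which will be fixed by $F(0,X)=1$.

**3.1 Contour representation**

For a diagonal source $a$, the Berezin–Karpelevich integral [11] gives

$$\Phi(a)=\int dU\,dV\,e^{i{\rm Tr}\,aY}\ \propto\ \frac{\det J_0(2a_j\sigma_k)}{\Delta(a^2)\,\Delta(x)}.\tag{3.2}$$

This function is entire, and bounded when the ${\rm Im}\,a_j$ are bounded. To make all integrals converge absolutely we add to $Y$ a small independent GUE matrix. The sum $Y_\epsilon$ has the characteristic function $\Phi_\epsilon(a)=\Phi(a)e^{-\epsilon\sum a_j^2}$. By Fourier inversion and the Harish-Chandra–Itzykson–Zuber integral [12], the joint density of its eigenvalues is proportional to

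$$\Delta(\lambda)\int d^Na\ \Delta(a)\,\Phi_\epsilon(a)\,e^{-i\sum a_j\lambda_j}.\tag{3.3}$$

We integrate (3.3) over each orthant separately. Move $a_j$ to $\mathbb R-i$ if $\lambda_j>0$, and to $\mathbb R+2i$ if $\lambda_j<0$. The integral of $\lambda^me^{-ia\lambda}$ over the half-line is then $\pm m!/(ia)^{m+1}$. As in (3.7) of [1], the integral over the $\lambda_j$ gives $\Delta(a)/\prod a_j^N$, here with a minus sign for each negative eigenvalue. Define

$$\int_{\mathcal C}=e^{i\theta}\int_{\mathbb R-i}\frac{da}{2\pi i}\;-\;e^{-i\theta}\int_{\mathbb R+2i}\frac{da}{2\pi i}.$$

The average of $e^{i\theta\eta(Y_\epsilon)}$ is then proportional to

$$\frac1{\Delta(x)}\int_{\mathcal C}\!\cdots\!\int_{\mathcal C}\ \det J_0(2a_j\sigma_k)\ \prod_{j<k}\frac{a_k-a_j}{a_k+a_j}\ \prod_j\frac{e^{-\epsilon a_j^2}}{a_j^N}.\tag{3.4}$$

The unequal heights of the two lines ensure that $|a_j+a_k|\ge1$.

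The product over pairs is the one which occurs for real matrices in (8.11) of [1]. By Schur's identity it is the Pfaffian of the matrix $(a_k-a_j)/(a_k+a_j)$, bordered by ones if $N$ is odd. Expanding the determinant and integrating term by term, which is de Bruijn's formula [13], we obtain a Pfaffian of double integrals. On our lines $J_0(2a\sigma)=O(|a|^{-1/2})$, so for $N\ge2$ we may let $\epsilon\to0$ in each of them. The result is

$$F\propto\frac{{\rm Pf}\,G(\sigma_j,\sigma_k)}{\Delta(x)},\qquad G(\sigma,\sigma')=\int_{\mathcal C}\int_{\mathcal C}\frac{J_0(2a\sigma)J_0(2b\sigma')}{(ab)^N}\,\frac{b-a}{b+a}.\tag{3.5}$$

For odd $N$ the border is $\int_{\mathcal C}J_0(2a\sigma)a^{-N}$. The two lines then contribute equally, each giving half the residue at the origin. The border is thus proportional to $\sigma^{N-1}\cos\theta$.

**3.2 The double integral**

We may antisymmetrize $J_0(2a\sigma)J_0(2b\sigma')$ in $a$ and $b$. This removes the pole at $a=-b$, and the upper line can be moved to $\mathbb R+i$. The integrand is even under $(a,b)\to(-a,-b)$. The term with both variables on the upper line therefore equals the term $G_1$ with both on the lower line, the phases $e^{\pm2i\theta}$ being set apart. The mixed terms do not depend on $\theta$. Hence

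$$G=G_0-4\sin^2\theta\ G_1,\tag{3.6}$$

where $G_0$, the value at $\theta=0$, is the double residue at the origin.

For $m\ge1$ the coefficient of $a^mb^m$ in $(b^{2m}-a^{2m})(b-a)/(b+a)$ is $2(-1)^m$. The series of $J_0$ then gives

$$G_0=\sum_{k+l=N-1}{\rm sgn}(l-k)\frac{x^kx'^{\,l}}{(k!\,l!)^2}=2(\sigma\sigma')^{N-1}\sum_{r\in\mathcal R}\frac{\sinh r(y'-y)}{w(r)^2}.\tag{3.7}$$

For $G_1$ we return to the integrand of (3.5) and insert $1/(a+b)=i\int_0^\infty d\lambda\,e^{-i(a+b)\lambda}$. Since $J_0(2a\sigma)$ is the average of $e^{2ia\sigma\cos\phi}$,

$$\int_{\mathbb R-i}\frac{da}{2\pi i}\,\frac{e^{-ia\lambda}J_0(2a\sigma)}{a^N}=(i\sigma)^{N-1}h(\lambda/\sigma),\qquad h(\lambda)=\int_0^\pi\frac{d\phi}{\pi}\,\frac{(2\cos\phi-\lambda)_+^{N-1}}{(N-1)!}.$$

A factor $a$ acts as $i\partial_\lambda$, so that

$$G_1=(-\sigma\sigma')^{N-1}\int_0^\infty d\lambda\,\big[h(\lambda/\sigma')\,\partial_\lambda h(\lambda/\sigma)-h(\lambda/\sigma)\,\partial_\lambda h(\lambda/\sigma')\big].$$

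Let $\xi,\xi'$ be independent positive random variables with ${\rm Prob}(\xi>\lambda)=h(\lambda)/h(0)$. The last formula says that

$$G_1=(-1)^N(\sigma\sigma')^{N-1}h(0)^2\ \mathbb E\,{\rm sgn}(\sigma'\xi'-\sigma\xi).$$

Two Beta integrals, first over $\lambda$ and then over $\phi$, give

$$h(0)\,\mathbb E\,\xi^{2it}=\frac{\Gamma(1+2it)}{2\,\Gamma(c+it)^2}.$$

We apply the inversion formula $\mathbb E\,{\rm sgn}\,Z=\frac2\pi\int_0^\infty{\rm Im}\,\mathbb E\,e^{itZ}\,dt/t$ to $Z=2\ln(\sigma'\xi'/\sigma\xi)$. With $|\Gamma(1+2it)|^2=2\pi t/\sinh2\pi t$ we find

$$G_1=(-1)^N(\sigma\sigma')^{N-1}\int_0^\infty\frac{\sin t(y'-y)}{w(it)^2\sinh2\pi t}\,dt.\tag{3.8}$$

The integrand is $O(t^{-2N})$ at infinity. Collecting (3.5)–(3.8), we arrive at

$$F(\theta,X)\propto\cos^\nu\theta\ \frac{{\rm Pf}\,g(y_k-y_j)}{\prod_{j<k}\sinh\frac12(y_k-y_j)},\tag{3.9}$$

$$g(y)=\sum_{r\in\mathcal R}\frac{\sinh ry}{w(r)^2}-(-1)^N\sin^2\theta\int_0^\infty\frac{2\sin ty\ dt}{w(it)^2\sinh2\pi t},$$

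with a border of ones for odd $N$.

**3.3 Expansion in spherical functions**

The function $g$ is a superposition of the functions $\sinh sy$, with $s\in\mathcal R$ or $s=it$. By the second formula of de Bruijn [13], the Pfaffian is an $n$-fold superposition of the determinants in the numerator of (2.4), taken at

$$\mathbf s=(s_1,-s_1,\dots,s_n,-s_n),$$

with one more entry $0$ if $N$ is odd. For this vector $\Delta(\mathbf s)\propto\Delta(s_1^2,\dots,s_n^2)^2\prod_ls_l^{1+2\nu}$. Therefore

$$F\propto\cos^\nu\theta\int\Delta(s_1^2,\dots,s_n^2)^2\,\varphi_{\mathbf s}(X)\prod_{l=1}^n\big(dA(s_l)-\sin^2\theta\,dB(s_l)\big).\tag{3.10}$$

Here $A$ has a mass $A_r$ at each $r\in\mathcal R$, and $B$ lives on $s=it$, $t>0$, with

$$A_r=\frac{r^{1+2\nu}}{w(r)^2},\qquad\frac{dB}{dt}=\frac{2\,t^{1+2\nu}}{w(it)^2\sinh2\pi t}.$$

At $\theta=0$ the $s_l$ must fill $\mathcal R$, and $\varphi_{\mathbf s}=1$. We divide by this term to normalize.

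In a general term, $q$ of the variables are imaginary and the others fill $\mathcal R$ except for a subset $I$ of $q$ elements. Such a term has the combinatorial weight $\binom nq(n-q)!/n!=1/q!$. The ratio of the Vandermonde determinants is $\pm\det[P_r(-t_l^2)]_{r\in I,\,l\le q}$, where the $P_r$ are the Lagrange interpolation polynomials for the nodes $r^2$, $r\in\mathcal R$.

To evaluate them put $p(s)=\prod_{k=1}^N(s-r_k)$. Then $|p'(r)|=w(r)$, while $\pi|p(it)|/w(it)$ equals $\cosh\pi t$ for $N$ even and $\sinh\pi t$ for $N$ odd. The sign of $P_r(-t^2)$ does not depend on $t$, and

$$|P_r(-t^2)|=\frac{2r^{1+\nu}\,|p(it)|}{t^\nu(t^2+r^2)\,w(r)}.$$

On multiplying by $(A_r^{-1}dB/dt)^{1/2}$, all the Gamma functions cancel. What remains is

$$f_r(t)=\frac2\pi\,\frac{\sqrt{r\,t\,T(t)}}{t^2+r^2},\qquad T(t)=\begin{cases}\coth\pi t,&N\text{ even},\\ \tanh\pi t,&N\text{ odd}.\end{cases}\tag{3.11}$$

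Denote by $\varphi_{I,t}$ the spherical function whose index is obtained from $\mathbf r$ by replacing the pairs $\pm r$, $r\in I$, by $\pm it_1,\dots,\pm it_q$. We have proved

$$F(\theta,X)=\cos^\nu\theta\sum_{I\subset\mathcal R}\frac{(-\sin^2\theta)^q}{q!}\int_{t_l>0}d^qt\ \big(\det[f_r(t_l)]_{r\in I,\,l\le q}\big)^2\,\varphi_{I,t}(X),\qquad q=|I|.\tag{3.12}$$

The convexity noted after (2.5) gives $|\varphi_{I,t}|\le\varphi_{I,0}\le1$. Thus (3.12) extends by continuity to every invertible $X$, and it may be averaged without any condition on moments.

The index of $\varphi_{I,t}$ is a permutation of its own negative. By (2.5), the inverted factors in (2.3) then contribute exactly like the others. Consequently, *for any bi-invariant law of the couplings, $\langle e^{i\theta\eta(M)}\rangle$ is given by (3.12) with $\varphi_{I,t}(X)$ replaced by $\langle\varphi_{I,t}(C)\rangle^L$.*

## 4. Spectral asymmetry of the Gaussian ring

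**4.1 Finite $N$ and $L$**

For the measure (2.2) we have, from (2.6),

$$\langle\varphi_{I,t}(C)\rangle=\prod_{l}w(it_l)\Big/\prod_{r\in I}w(r).$$

Andréief's identity turns each term of (3.12) into a principal minor of a single matrix. For all $N$ and all odd $L$ we thus obtain

$$\boxed{\ \langle e^{i\theta\eta}\rangle=\cos^\nu\theta\ \det\big(1-\sin^2\theta\,K\big)\ }\tag{4.1}$$

in which $K$ is the positive definite $n\times n$ matrix

$$K_{rr'}=\int_0^\infty dt\,f_r(t)f_{r'}(t)\left[\frac{w(it)}{\sqrt{w(r)w(r')}}\right]^L,\qquad r,r'\in\mathcal R.\tag{4.2}$$

Let $\kappa_1\ge\dots\ge\kappa_n$ be its eigenvalues. The product formula

$$\frac{w(s)}{w(0)}=\prod_{j\ge0}\Big(1-\frac{s^2}{(c+j)^2}\Big)^{-1}\tag{4.3}$$

shows that $w(it)\le w(0)\le w(r)$. By the min-max principle each $\kappa_j$ is then a non-increasing function of $L$.

For $L=1$ the number of positive eigenvalues is a sum of independent Bernoulli variables, as for any determinantal process with a hermitian kernel [14]. Its generating polynomial in $z=e^{2i\theta}$ has only real zeros. For $\kappa>0$, the zeros of

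$$4z(1-\kappa\sin^2\theta)=\kappa z^2+(4-2\kappa)z+\kappa$$

are real only if $\kappa\le1$. Therefore $0<\kappa_j\le1$ for every odd $L$.

It follows that *$\eta$ has the law of a sum of independent variables*. The $j$-th one takes each of the values $\pm2$ with probability $\kappa_j/4$, and is zero otherwise. For odd $N$ there is one more, equal to $\pm1$ with equal probabilities. In particular $\langle\eta^2\rangle=\nu+2\,{\rm Tr}\,K$, which never increases with $L$.

Small cases provide a check. For $L=1$, (4.2) gives $\kappa=1-2/\pi$ when $N=2$ and $\kappa=1-3/\pi$ when $N=3$. These reproduce the probabilities $(\pi-2)/4\pi$ and $(\pi-3)/8\pi$ that a GUE matrix is positive. For a triangle of $2\times2$ matrices one finds $\kappa=3\pi/8-1$.

**4.2 The cross-over**

Put $b=L\sum_{j\ge0}(c+j)^{-2}$. It lies between $L/c$ and $2L/c$, and $b\sim2L/N$ for large $N$. From (3.11),

$$\int_0^\infty f_r^2\,dt=\frac2{\pi^2r}+O(r^{-3}),\qquad\int_0^\infty f_r^2\,\sqrt{t^2+r^2}\,dt=O(1).\tag{4.4}$$

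From (4.3), $(w(it)/w(r))^L\le e^{-br^2}$. For $r\le c/2$ the same ratio is at least $e^{-2b(t^2+r^2)}\ge1-\sqrt{2b(t^2+r^2)}$. Hence

$$\frac2{\pi^2r}-O(r^{-3})-O(\sqrt b)\ \le\ K_{rr}\ \le\ \Big(\frac2{\pi^2r}+O(r^{-3})\Big)e^{-br^2},\tag{4.5}$$

the lower bound holding for $r\le c/2$. There are three regimes.

i) For $L\le N$, sum the upper bound over all $r$ and the lower bound over $r\le b^{-1/2}$. Uniformly in $N$ and $L$, this gives

$$\langle\eta^2\rangle=\frac2{\pi^2}\ln\frac NL+O(1).\tag{4.6}$$

When $N/L\to\infty$ the variance diverges. Since the independent summands are bounded, $\eta/\langle\eta^2\rangle^{1/2}$ tends to a standard Gaussian. For $L=1$ these are the known results on the index [6, 7].

ii) When $L/N\to\infty$, (4.5) gives ${\rm Tr}\,K\to0$. Then $|\eta|=\nu$ with probability tending to one.

iii) Let $N\to\infty$ with fixed parity, and $L/N\to\tau\in(0,\infty)$. By (4.3), $(w(s)/w(0))^L\to e^{2\tau s^2}$. Hadamard's inequality and (4.5) dominate the expansion of (4.1) in principal minors. Therefore

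$$\langle e^{i\theta\eta}\rangle\to\cos^\nu\theta\,\det\big(1-\sin^2\theta\,K^{(\tau)}\big),\tag{4.7}$$

$$K^{(\tau)}_{rr'}=\frac{4\sqrt{rr'}}{\pi^2}\,e^{-\tau(r^2+r'^2)}\int_0^\infty\frac{t\,T(t)\,e^{-2\tau t^2}}{(t^2+r^2)(t^2+r'^2)}\,dt.$$

The indices of this trace class matrix run over $\frac12,\frac32,\dots$ for even $N$, and over $1,2,\dots$ for odd $N$.

The limit law has much lighter tails than a Gaussian. Let $e_q$ be the sum of the principal minors of order $q$ of $K^{(\tau)}$. By independence, ${\rm Prob}(\eta=2q+\nu)$ lies between $4^{-q}e_q$ and a fixed positive multiple of it. Hadamard's inequality gives $\ln e_q\le-\frac23\tau q^3+O(q^2)$.

For a lower bound we keep the first minor, written as an integral as in (3.12). Restrict the $t_l$ to subintervals of $[1,2]$ whose lengths and separations are $1/2q$. There the Cauchy determinant $\det[1/(t_l^2+r^2)]$ has modulus at least $e^{-O(q^2\ln q)}$. Thus, in the limit law,

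$$\ln{\rm Prob}(\eta=2q+\nu)=-\tfrac23\tau q^3+O(q^2\ln q),\qquad q\to\infty.\tag{4.8}$$

## 5. Density of states at the origin

Let $\rho(E)=\frac1{NL}\langle{\rm Tr}\,\delta(E-M)\rangle$ for the Gaussian ring. We show in Appendix A that $\rho$ and $D(\lambda)=\langle{\rm Tr}\,\delta(\lambda-X-X^\dagger)\rangle$ are continuous, and that

$$\rho(0)=D(0)/N.\tag{5.1}$$

We shall read $D(0)$ from a pole of the moments, continued in their order as was done for the classical ensembles in [15].

**5.1 Moments of the hermitian part**

Fix $X$ again, and denote by a bar the average over $U,V$ in (3.1). Let $\chi_\mu$ be the Schur functions, and let $(N)_\mu$ be the product of $N+{\rm column}-{\rm row}$ over the boxes of $\mu$. The character expansions of the integrals of [12] and [11] give two expressions for one quantity:

$$\overline{e^{{\rm Tr}\,aY}}=\sum_\mu\frac{\chi_\mu(a)\,\overline{\chi_\mu(Y)}}{(N)_\mu}=\sum_\lambda\frac{\chi_\lambda(a^2)\,\chi_\lambda(x)}{(N)_\lambda^2}.\tag{5.2}$$

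The sums run over partitions with at most $N$ rows. To compare them we use three standard facts [16].

- The power sum of degree $2m$ is $\sum(-1)^l\chi_{(j|l)}$, summed over the hooks with arm $j$, leg $l$ and $j+l=2m-1$.
- If $H(u)$ generates the complete symmetric functions, then $H(u)/H(-v)=1+(u+v)\sum\chi_{(j|l)}u^jv^l$.
- The adjoint of the map $\chi(a)\mapsto\chi(a^2)$ is the ring homomorphism $H(u)\mapsto H(u^2)$.

This homomorphism sends $\sum\chi_{(j|l)}u^jv^l$ to $(u-v)\sum\chi_{(j|l)}u^{2j}(-v^2)^l$. It therefore sends both $\chi_{(2j+1|2l)}$ and $-\chi_{(2j|2l+1)}$ to $(-1)^l\chi_{(j|l)}$. From (5.2),

$$\overline{{\rm Tr}\,Y^{2m}}=\sum_{j+l=m-1,\ 2l<N}(-1)^l\,\frac{(N)_{(2j+1|2l)}+(N)_{(2j|2l+1)}}{(N)_{(j|l)}^2}\ \chi_{(j|l)}(x).$$

Now $(N)_{(j|l)}=\Gamma(N+j+1)/\Gamma(N-l)$. By Weyl's formula, (2.4) and the hook formula for the dimension,

$$\chi_{(j|l)}(x)=\frac{(N)_{(j|l)}}{m\,j!\,l!}\ \varphi_{\mathbf r+m\mathbf e_{l+1}}(X),$$

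where $\mathbf e_k$ is the $k$-th unit vector. With $k=l+1$ we obtain

$$\overline{{\rm Tr}\,|Y|^{2m}}=\sum_{k=1}^{n+\nu}\frac{(-1)^{k-1}(N-k)!}{(2r_k)!\,(k-1)!}\ \frac{2(2r_k+m)\,\Gamma(2r_k+2m)}{m\,\Gamma(N-k+1+m)\,\Gamma(m-k+1)}\ \varphi_{\mathbf r+m\mathbf e_k}(X).\tag{5.3}$$

So far $m$ is a positive integer, and the terms with $k>m$ vanish. For ${\rm Re}\,m\ge1$ both sides are analytic and bounded by $(2\|X\|)^{2\,{\rm Re}\,m}$ times a polynomial in $|m|$. On the right this follows from the duplication formula. By Carlson's theorem they agree throughout this half-plane.

The right side is analytic for ${\rm Re}\,m>-\frac12$. The left side is the Mellin transform of a positive measure, so by Landau's theorem it converges up to its first real singularity. Thus (5.3) holds for ${\rm Re}\,m>-\frac12$.

At $m=-\frac12$ only the last term has a pole, since only for that term is $2r_k\le1$. Using $\Gamma(n+\frac12)\Gamma(\frac12-n)=(-1)^n\pi$, we find for both parities

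$$\lim_{m\downarrow-1/2}(2m+1)\,\overline{{\rm Tr}\,|Y|^{2m}}=\frac N\pi\,\varphi_{\mathbf r-\frac12\mathbf e_{n+\nu}}(X)=\frac N\pi\int\frac{dU}{\ell_{n+\nu}(XU)}.\tag{5.4}$$

The residue is a single spherical function, and so it factorizes over the links of the ring.

**5.2 The Gaussian ring**

We average (5.3) over the product (2.3). By (2.5) and (2.6), each $\langle\varphi_{\mathbf r+m\mathbf e_k}(X)\rangle$ is finite and continuous for $-\frac12\le m\le0$. Since $D$ is continuous, $(2m+1)\int|\lambda|^{2m}D(\lambda)\,d\lambda$ tends to $2D(0)$. Therefore

$$\rho(0)=\frac1{2\pi}\,\alpha_+^{(L+1)/2}\,\alpha_-^{(L-1)/2},\qquad\alpha_+=\frac{\sqrt N\,\Gamma(n+\frac12)}{\Gamma(n+1)},\quad\alpha_-=\frac{\Gamma(n+\nu+\frac12)}{\sqrt N\,\Gamma(n+\nu)}.\tag{5.5}$$

For both parities $\alpha_+/\alpha_-=2$. We conclude that, for all $N$ and all odd $L$,

$$\boxed{\ \rho(0)=\frac1{\pi\sqrt2}\left[\frac{\Gamma\big(\frac{N+1}2\big)^2}{\Gamma\big(\frac N2\big)\,\Gamma\big(\frac N2+1\big)}\right]^{(-1)^NL/2}}\tag{5.6}$$

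The prefactor is the height of the semi-circle of radius $2\sqrt2$ found for the ring in [1]. The ratio of $\rho(0)$ to this height is thus exactly the $L$-th power of its value for the GUE. When $N\to\infty$ and $L/N\to\tau$,

$$\pi\sqrt2\,\rho(0)\to e^{-\tau/4}\quad(N\text{ even}),\qquad\pi\sqrt2\,\rho(0)\to e^{+\tau/4}\quad(N\text{ odd}).\tag{5.7}$$

As a check take $N=1$, $L=3$. The characteristic polynomial is $E^3-E\sum|C_k|^2-2\,{\rm Re}\,C_1C_2C_3$. This gives $\rho(0)=\langle|C_1|^2\,\delta(2\,{\rm Re}\,C_1C_2C_3)\rangle=\sqrt\pi/4$, in agreement with (5.6).

## 6. Non-Gaussian couplings

We return to a general bi-invariant law of $C$, which may depend on $N$. Order the singular values decreasingly. We assume that, for some constant $R$,

$${\rm Prob}\big(\sigma_1>R\,\sigma_{\lceil3N/4\rceil}\big)=o(1/N).\tag{6.1}$$

This holds for $P(C)\propto\exp(-N\,{\rm Tr}\,V(C^\dagger C))$ when $V$ is a non-constant real polynomial with positive leading coefficient. Indeed, up to exponentially small probabilities, $\sigma_1$ is then bounded and the empirical measure is close to an equilibrium measure without atoms [17].

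Let $N\to\infty$ with fixed parity, with $L/N$ between two positive constants, and suppose that

$$2L\,\big(1-\langle\ell_{n+1}(C)/\ell_n(C)\rangle\big)\to\tau\in(0,\infty).\tag{6.2}$$

In the Gaussian case this says $L/N\to\tau$. We shall prove that *under these assumptions the limit (4.7) holds*.

**6.1 A single link**

Put $\Lambda=\ln N$, and call $k$ central if $|r_k|\le\Lambda$. Consider the complex vectors $\mathbf s$ which agree with $\mathbf r$ at the other indices, and whose central entries satisfy $|s_k|\le\Lambda$ and $\sum s_k=0$. For such $\mathbf s$ the function $\varphi_{\mathbf s}$ is scale invariant. Fix a matrix $C$ outside the event in (6.1), scaled so that $\sigma_1=1$.

In (2.4) we choose the columns $u_k$ of $U$ one after another. Then $\ell_k^2=u_k^\dagger Q_ku_k$ with $Q_k=C^\dagger\Pi_kC$, where $\Pi_k$ projects on the orthogonal complement of $Cu_1,\dots,Cu_{k-1}$. We have $0\le Q_k\le1$, and $Q_k$ annihilates $u_1,\dots,u_{k-1}$. The conditional mean of $\ell_k^2$ is therefore $m_k={\rm Tr}\,Q_k/(N-k+1)$.

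For central $k$ and large $N$, interlacing shows that $Q_k$ has at least $N/5$ eigenvalues not smaller than $R^{-2}$. Moreover $0\le{\rm Tr}\,Q_k-{\rm Tr}\,Q_{k+1}\le1$. The central $m_k$ are thus bounded below, and differ from one another by $O(\Lambda/N)$.

By concentration of measure on the sphere, $|\ell_k^2-m_k|\le N^{-0.45}$ for all central $k$, except with probability $e^{-{\rm const}\,N^{0.1}}$. This exceptional set contributes less than any power of $1/N$ to (2.4). Indeed $\ell_k\le1$, and $R^2\ell_k^2$ is at least the squared projection of $u_k$ on a subspace of dimension $\lceil N/5\rceil$, which is a Beta variable. Conditioning successively, we bound the second moment of the integrand by $e^{O(\Lambda^2)}$, and the Schwarz inequality applies.

Elsewhere the integrand is $e^z$, with

$$z=\sum_k(s_k-r_k)\ln(\ell_k^2/\ell_n^2)=O(\Lambda^2N^{-0.45}).$$

Expanding to second order, we see that $\varphi_{\mathbf s}(C)$ is a real quadratic polynomial in $\mathbf s$, up to a uniform error $o(1/N)$.

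But $\varphi_{\mathbf s}$ is symmetric, so we may average this polynomial over the permutations of the central entries. On the plane $\sum s_k=0$, a symmetric quadratic polynomial is an affine function of $\sum s_k^2$. Since $\varphi_{\mathbf r}=1$,

$$\varphi_{\mathbf s}(C)=1+\beta(C)\sum_k(s_k^2-r_k^2)+o(1/N).\tag{6.3}$$

We use (6.3) only at points where $|\varphi_{\mathbf s}|\le1$ for all $C$. There (6.1) allows us to average it, and it holds for $\langle\varphi_{\mathbf s}\rangle$ with a constant $\beta_N$. The choice $\mathbf s=\mathbf r-\frac12\mathbf e_n+\frac12\mathbf e_{n+1}$ gives

$$\langle\ell_{n+1}/\ell_n\rangle=1-\tfrac12\beta_N+o(1/N).$$

Hence $L\beta_N\to\tau$.

**6.2 The whole ring**

Uniformly for $\max I\le\Lambda$ and $t_l\le\Lambda$, we now have

$$\langle\varphi_{I,t}\rangle^L=\exp\Big(-2L\beta_N\Big[\sum_{r\in I}r^2+\sum_lt_l^2\Big]+o(1)\Big).\tag{6.4}$$

Every integrand in (3.12) thus has the same limit as in the Gaussian case. It remains to dominate the sum.

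Let $r=\max I$. By the convexity noted after (2.5), $|\varphi_{I,t}|\le\varphi_{\{r\},0}$, and the right side is non-increasing in $r$. For large $N$, (6.4) then gives, for all $I$ and $t$,

$$|\langle\varphi_{I,t}\rangle|^L\le2\exp\big(-\tau\min(r,\Lambda-1)^2\big).$$

By Andréief's identity, Hadamard's inequality and (4.4),

$$\sum_{I:\ \max I=r}\frac1{q!}\int d^qt\,\big(\det[f_{r'}(t_l)]_{r'\in I}\big)^2\le\prod_{r'\le r}\Big(1+\int_0^\infty f_{r'}^2\,dt\Big)=O(r).$$

The terms with $r\le\Lambda-1$ therefore have a summable bound independent of $N$. The others add up to $O(N^2e^{-\tau(\Lambda-1)^2})$, which tends to zero. Dominated convergence proves (4.7). The law of the couplings enters the limit only through the number $\tau$.

## 7. Discussion

We have determined how an odd ring recovers, as it lengthens, the balance between positive and negative levels which an even ring has exactly. The scale $L\sim N$ is also the one at which the singular values of matrix products change their local statistics [18]. The opposite signs in (5.7) are a finite-size counterpart of the parity effect in infinite chiral wires, where the density at the band center is suppressed for an even number of channels and diverges for an odd number [4].

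Both calculations close because few spherical functions contribute. The density requires only one. The asymmetry requires only those whose index is a permutation of its negative. This restriction is natural for an invariant of the congruences $X\to gXg^\dagger$. A similar one is familiar from the theory of base change for ${\rm GL}(N,\mathbb C)$, which suggested it but which we have not used.

Our results concern zero energy and complex couplings. At nonzero energy the elimination (2.3) produces diagonal terms, and we have not obtained the function of $E$ which interpolates between a flat density and the oscillations of [1]. For real couplings the determinantal formulas (2.4) and (3.2) are not available.

## Appendix A: From the ring to a single site

We prove (5.1) for the measure (2.2) and $L\ge3$; for $L=1$ there is nothing to prove. Let $\Pi$ be either the identity or the projector $\Pi^{(k)}$ on one site. Let $D_\Pi(\lambda)$ be the mean density of the solutions $\lambda$ of $M\psi=\lambda\Pi\psi$. Then $D_1=NL\rho$. By the elimination of section 2 and cyclic symmetry, $D_{\Pi^{(k)}}=D$.

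Almost surely no solution $\psi$ has a vanishing block $\psi_k$. For $\Pi=\Pi^{(k)}$, the equations at the other sites relate all the blocks by invertible matrices. For $\Pi=1$, an eigenvector vanishing at the site $k$ is a common null vector of the matrices $\Pi^{(k)}M^j$. The existence of such a vector is an algebraic condition on the couplings. It fails when all of them equal $e^{i\phi}$ times the identity, with $\phi$ generic, and so it has probability zero.

Fix a unit vector $\psi$ with all $z_k=|\psi_k|^2>0$. The vector $M\psi$ is Gaussian, in the real hyperplane ${\rm Im}\,\psi^\dagger M\psi=0$. Its part at the site $k$ orthogonal to $\psi_k$ has variance proportional to $z_{k-1}+z_{k+1}$. The remaining components are given by

$$\psi_k^\dagger(M\psi)_k=v_{k-1}+\bar v_k,\qquad v_k=\psi_{k+1}^\dagger C_k\psi_k,$$

where $v_k$ has variance proportional to $z_kz_{k+1}$. The $v_k$ and the orthogonal parts are all independent.

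Because $L$ is odd, the map from $({\rm Re}\,v_k)$ to $({\rm Re}\,v_{k-1}+{\rm Re}\,v_k)$ is invertible. The imaginary parts have as covariance the Laplacian of the ring with conductances proportional to $z_kz_{k+1}$. By the matrix-tree theorem, the density $p_\psi$ of $M\psi$ takes at the origin the value

$$p_\psi(0)={\rm const}\ \prod_k\frac1{z_k\,(z_{k-1}+z_{k+1})^{N-1}}\ \Big(\sum_k\frac1{z_kz_{k+1}}\Big)^{-1/2}.\tag{A.1}$$

The uniform measure $d\psi$ on projective space induces $\prod z_k^{N-1}dz$ on the simplex. The product of this weight with (A.1) is at most a constant times $(\min z_k)^{1/2}/\prod z_k\le\prod z_k^{-1+1/(2L)}$. Thus $p_\psi(0)$ is integrable.

We apply the Kac–Rice formula for smooth non-degenerate Gaussian fields [19] to the zeros of $(\psi,\lambda)\mapsto(M-\lambda\Pi)\psi$. At a zero the Jacobian is $(\psi^\dagger\Pi\psi)\,|\det{}_{\psi^\perp}(M-\lambda\Pi)|^2$. Hence

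$$D_\Pi(\lambda)=\int d\psi\ (\psi^\dagger\Pi\psi)\ p_\psi(\lambda\Pi\psi)\ \Big\langle\big|\det{}_{\psi^\perp}(M-\lambda\Pi)\big|^2\ \Big|\ M\psi=\lambda\Pi\psi\Big\rangle.\tag{A.2}$$

The condition restricts the couplings to an affine subspace, at some distance $d$ from the origin. Then $p_\psi(\lambda\Pi\psi)=p_\psi(0)e^{-Nd^2}$. For bounded $\lambda$ the conditional average is at most a fixed polynomial in $d$. The integrand is therefore bounded by a constant times $p_\psi(0)$, and $D_\Pi$ is continuous.

At $\lambda=0$ the right side of (A.2) is linear in $\Pi$. Since $1=\sum_k\Pi^{(k)}$, we obtain $NL\rho(0)=L\,D(0)$, which is (5.1).
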